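# Testing the fit of an autoregression whose innovations need not have a density: Gaussian limits, bootstrap and local power

Claude

*Autonomous unpublished manuscript*

The goodness-of-fit test of Neumann and Paparoditis (2008) is studied for AR($p$) models with an unspecified innovation law. Its Gaussian limit and the validity of the residual bootstrap were derived using four moments and an innovation density. Both are shown to hold for every continuous innovation distribution with finite variance, singular ones included, when the coefficient vector avoids a fixed set of Hausdorff dimension at most $p-1$. If the innovations have a density, however irregular, only the zero vector has to be avoided. For $p=1$, continuity is also necessary, and the exceptional set must contain $0$ and $1/3$. A conjecture on local power is proved for autoregressions. The main tool is a new smoothing theorem for random series with atomless terms.

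## 1. Introduction

Tests built from indicators of residuals usually require a regular innovation density, because the effect of parameter estimation is found by differentiating the innovation distribution function $F$. This requirement is awkward when the null hypothesis is meant to leave $F$ unspecified.

Consider the hypothesis
$$H_0:\ X_t=\theta^\top Z_t+\varepsilon_t,\qquad Z_t=(X_{t-1},\dots,X_{t-p})^\top,\qquad \varepsilon_t\sim F\ \text{i.i.d.},$$
with $\theta$ and $F$ unknown. Neumann and Paparoditis (2008), cited below as NP, test it by the supremum of the absolute value of
$$U_n(x,y)=\frac1{\sqrt n}\sum_{t=1}^n I(Z_t\preceq x)\big[I(X_t\le y)-\widetilde F(y-\widehat\theta^\top Z_t)\big].\tag{1.1}$$
Here $\preceq$ is the coordinatewise order and $\widetilde F$ is the empirical distribution function of the residuals $X_t-\widehat\theta^\top Z_t$. Their Theorem 3.1 gives a Gaussian limit for $U_n$ and their Theorem 4.1 justifies the bootstrap. Both assume $\mathrm E\varepsilon_t^4<\infty$. The covariance in the first theorem contains the derivative of $F$, and the second assumes a continuous density that vanishes at infinity.

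We show that no density is needed. For all $\theta$ outside a Lebesgue null set that does not depend on $F$, both conclusions hold under $H_0$ as soon as $F$ is continuous and has finite variance. For $p=1$, this gives a necessary and sufficient condition on $F$. The reason is that the argument of $\widetilde F$ in (1.1) is shifted by $\widehat\theta^\top Z_t$, so the estimation effect is governed by the stationary law rather than by $F$. We prove that the stationary law has a continuous density even if $F$ is singular. We also prove that the bootstrap process, whose innovations are discrete, reproduces this density down to the scale $n^{-1/2}$. Finally, NP conjectured that their test detects alternatives at distance $n^{-1/2}$. We confirm this for all bounded perturbations of an autoregression that are not tangent to $H_0$.

Related tests of parametric conditional distributions are due to Andrews (1997), Bai (2003), Kheifets (2015) and Perera and Silvapulle (2023). The expansions of residual empirical processes in Boldin (1982) and Koul (2002) involve the error density. So does the justification of the unsmoothed residual bootstrap in regression by Neumeyer and Van Keilegom (2019). Schick and Wefelmeyer (2007) exploit the convolution structure of linear processes, for smooth innovation densities. We know of no earlier limit theorem for (1.1) that allows singular innovations.

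Our method draws on the theory of Bernoulli convolutions. The plan of combining power decay of a Fourier transform with a full-dimension estimate is Shmerkin's (2014), and the decay comes from the Erdős–Kahane argument. The new ingredient is a full-dimension estimate that holds for every continuous $F$ and is stable under weak perturbations of $F$. Tsujii (2015) proved a related bound on the set of large values of the Fourier transform of a self-similar measure.

Our results concern the autoregressive case of NP's theorems; we make no claim about their ARCH case. Section 2 lists the assumptions. Section 3 states the limit theorem and its converse, and Section 4 treats the bootstrap and local power. The smoothing theorem is proved in Section 5 and all other results in Section 6.

## 2. Assumptions and examples

### 2.1. The process

We observe $X_{1-p},\dots,X_n$. Let $\Theta$ be the set of $\theta\in\mathbb R^p$ for which all roots of $z^p-\theta_1z^{p-1}-\dots-\theta_p$ lie in the open unit disc, and let $\lambda$ be their largest modulus.

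**(A1)** $(X_t)$ is the stationary solution of $X_t=\theta^\top Z_t+\varepsilon_t$, where $\theta\in\Theta$ and the $\varepsilon_t$ are i.i.d. with distribution function $F$, mean zero and variance $\sigma^2\in(0,\infty)$.

We write $\varphi$ for the characteristic function of $F$, put $W_t=(Z_t,\varepsilon_t)$ and omit the index $t=0$. The positive constants $c,C$ may change from line to line. We have $X_t=\sum_{j\ge0}\alpha_j\varepsilon_{t-j}$ with $\alpha_0=1$. If $\theta\ne0$, the Jordan form of the companion matrix gives an integer $d_0\ge0$ such that
$$cs_k\le\max_{k\le j<k+p}|\alpha_j|\le Cs_k,\qquad s_k:=(1+k)^{d_0}\lambda^k,\quad k\ge0.\tag{2.1}$$

**(A2)** $F$ is continuous and one of the following holds.

- **(S)** $\theta\neq0$ and, for all $k\ge0$ and $|\xi|\ge1$,
$$\sum_{j\ge k}\big\{1-|\varphi(\alpha_j\xi/s_k)|^2\big\}\ge c\log|\xi|-C.$$
- **(Z)** $\theta=0$ and $F$ has a uniformly continuous density $f$.

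### 2.2. Examples

**Lemma 2.1.** (i) *Condition* (S) *holds if $\theta\ne0$ and $\limsup_{|\xi|\to\infty}|\varphi(\xi)|<1$.*

(ii) *There is a set $\mathcal N\subset\Theta$ of Hausdorff dimension at most $p-1$ such that* (S) *holds for every $\theta\in\Theta\setminus\mathcal N$ and every nondegenerate $F$.*

Part (i) applies to every $F$ with a nonzero absolutely continuous component. It covers centered uniform, exponential and $\chi_1^2$ innovations, whose densities are discontinuous or unbounded. Part (ii) admits continuous laws carried by sets of dimension zero. A continuous density vanishing at infinity, as in NP, satisfies (A2) for every $\theta\in\Theta$.

## 3. The test statistic and its limit distribution

We regard $U_n$ as a process in $u=(x,y)\in\mathbb T=[-\infty,\infty]^{p+1}$. The test statistic is $S_n=\|U_n\|$, where $\|\cdot\|$ is the supremum norm. Weak convergence refers to $\ell^\infty(\mathbb T)$, as in van der Vaart and Wellner (1996).

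**(A3)** $\sqrt n(\widehat\theta-\theta)=n^{-1/2}\sum_{t=1}^nl(W_t)+o_P(1)$, where $\mathrm E|l(W)|^2<\infty$ and $\mathrm E[l(W)\mid Z]=0$.

The least-squares and Yule–Walker estimators satisfy (A3) with $l(z,e)=(\mathrm EZZ^\top)^{-1}ze$. Define
$$\begin{aligned}g_u(z,e)={}&I(z\preceq x)\big[I(\theta^\top z+e\le y)-F(y-\theta^\top z)\big]\\&-P(Z\preceq x,\ \theta^\top Z+e\le y)+P(Z\preceq x,\ X\le y).\end{aligned}$$

**Theorem 3.1.** *Suppose that* (A1) *and* (A2) *hold.*

(i) *There is a continuous function $m:\mathbb T\to\mathbb R^p$ such that, for all $x$ and all real $y_1<y_2$,*
$$\mathrm E\big[Z\,I(Z\preceq x,\ y_1<X\le y_2)\big]=\int_{y_1}^{y_2}m(x,y)\,dy.\tag{3.1}$$

(ii) *For every estimator with $\sqrt n(\widehat\theta-\theta)=O_P(1)$,*
$$\sup_{u\in\mathbb T}\Big|U_n(u)-\frac1{\sqrt n}\sum_{t=1}^ng_u(W_t)-\sqrt n(\widehat\theta-\theta)^\top m(u)\Big|=o_P(1).\tag{3.2}$$

(iii) *Under* (A3), *$U_n\xrightarrow{d}U$, where $U$ is centered Gaussian with continuous paths on $\mathbb T$ and*
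$$\mathrm{cov}(U(u),U(u'))=\mathrm E\big[(g_u+m(u)^\top l)(W)\,(g_{u'}+m(u')^\top l)(W)\big].$$

If $F$ has a bounded continuous density $f$, then $m(x,y)=\mathrm E[ZI(Z\preceq x)f(y-\theta^\top Z)]$ and $U$ is the limit found by NP. The next theorem shows that the exceptions allowed for in Section 2 do occur.

**Theorem 3.2.** *Suppose that* (A1) *and* (A3) *hold, with $\Sigma=\mathrm E\,l(W)l(W)^\top$ nonsingular. If $U_n$ converges weakly to a random element of $C(\mathbb T)$, then* (3.1) *holds with a continuous $m$. In particular, such convergence*

(i) *implies, if $\theta=0$, that $F$ has a uniformly continuous density;*

(ii) *implies, if $p=1$, that $F$ is continuous;*

(iii) *fails, for each $\theta\in\Theta$, for some two-point law $F$;*

(iv) *fails, for $p=1$ and $\theta=1/3$, for some continuous $F$ with bounded support.*

**Corollary 3.1.** *Let $p=1$, assume* (A1) *and use least squares. For all $\theta$ outside a fixed set of Hausdorff dimension zero, $U_n$ converges weakly to a Gaussian process with continuous paths on $\mathbb T$ if and only if $F$ is continuous.*

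For $p\ge2$, we do not determine which laws with atoms are allowed.

## 4. Bootstrap approximations

### 4.1. The resampling scheme

In this section, $\widehat\theta$ is the least-squares or the Yule–Walker estimator. Let $\widehat F$ be the empirical distribution function of the centered residuals. As in NP, the bootstrap sample is drawn from the stationary autoregression with parameters $(\widehat\theta,\widehat F)$, without smoothing. Computing (1.1) from this sample, with both estimates renewed, gives $U_n^*$. The test rejects when $S_n$ exceeds the conditional $(1-\alpha)$-quantile $t_n^*$ of $\|U_n^*\|$, where $0<\alpha<1$.

### 4.2. Properties of the bootstrap model

Put $\eta_n=n^{-1/2}\log^2n$. Call a sequence $(\theta_n,F_n)$, with $F_n$ centered, *admissible* if
$$|\theta_n-\theta|+\int|F_n(y)-F(y)|\,dy\le\eta_n\ \text{ for large }n,\qquad\int e^2\,F_n(de)\to\sigma^2,\tag{4.1}$$
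and if, in case (Z), also
$$\omega_n:=\sup_{y\in\mathbb R,\ 0\le s\le1}\big|\sqrt n\{F_n(y+s/\sqrt n)-F_n(y)\}-sf(y)\big|\to0.\tag{4.2}$$
The constant sequence $(\theta,F)$ is admissible.

**Lemma 4.1.** *Under* (A1) *and* (A2), *there are sets $\Omega_n$ of samples, with probabilities tending to one, such that $(\widehat\theta,\widehat F)$ is admissible along every sequence of samples taken from the $\Omega_n$.*

**Proposition 4.1.** *Let $(\theta,F)$ satisfy* (A1) *and* (A2). *If the $n$th sample comes from the stationary model $(\theta_n,F_n)$ of an admissible sequence, then $U_n\xrightarrow{d}U$.*

### 4.3. Validity and local power

**Theorem 4.1.** *Under* (A1) *and* (A2), *$U_n^*\xrightarrow{d}U$ conditionally on the data, in probability, and $P(S_n>t_n^*)\to\alpha$.*

Now let $h(z,e)$ be bounded and measurable, with $\int h(z,e)F(de)=0$ for all $z$. Under $Q_n$, let $Z_1$ have its null distribution and let $X_t-\theta^\top Z_t$ have, given the past, the law $\{1+n^{-1/2}h(Z_t,e)\}F(de)$. Call $h$ *tangent* if almost surely
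$$h(Z,\varepsilon)=h_0(\varepsilon)-b^\top Z\,\dot f(\varepsilon)/f(\varepsilon)$$
for some function $h_0$ and some $b\in\mathbb R^p$. The second term is permitted only when $F$ has an absolutely continuous density $f$, with derivative $\dot f$. The two terms are the scores for a change of the innovation law and of $\theta$.

**Theorem 4.2.** *Assume* (A1) *and* (A2). *Under $Q_n$, $U_n\xrightarrow{d}U+D$, where $D(u)=\mathrm E[(g_u+m(u)^\top l)(W)\,h(W)]$. If $h$ is not tangent, then*
$$\liminf_{n\to\infty}Q_n(S_n>t_n^*)>\alpha.$$

## 5. A smoothing theorem

The following theorem says that the characteristic function of a geometrically weighted series of atomless variables is almost integrable. No modulus of continuity of $F$ is assumed.

**Theorem 5.1.** *Let $F_n$ converge weakly to a continuous $F$, with $\sup_n\int|e|F_n(de)<\infty$, and let $\varphi_n$ be the characteristic function of $F_n$. For an integer $\beta\ge2$, put $\tau=\beta^{-4}$, $\psi_n=\max(|\varphi_n|,\tau)^{1/2}$ and*
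$$N_n(K)=\sup\int_0^{\beta^K}\prod_{k=0}^{K-1}\psi_n(a_k\xi+c_k)\,d\xi,$$
*where the supremum is over all real $a_k,c_k$ with $\beta^{-k-1}\le|a_k|\le\beta^{-k}$. Then, for each $\epsilon>0$, there are $C$ and $n_0$ such that $N_n(K)\le C\beta^{\epsilon K}$ for all $K$ and all $n\ge n_0$.*

**Proof.** (i) *Large values of $\varphi_n$ lie in sets with a gap.* Fix $H>1$. Say that $G\subset\mathbb R$ has a gap at $v>0$ if no two of its points are at a distance in $[v,Hv]$. For large $n$, we construct a random pair $(G,v)$ such that $G$ has a gap at $v$ and
$$P(\zeta\in G)\ge\tau/4\qquad\text{whenever }|\varphi_n(\zeta)|\ge\tau.\tag{5.1}$$
The number of values of the pair will be bounded in $n$, and $v$ will range over a finite set that does not depend on $n$.

Put $\epsilon_0=\tau/(17H)$ and take an integer $J\ge16/(\tau\epsilon_0^2)$. Call two bounded intervals *separated* if their midpoints are at a distance $r>0$ and both lengths are at most $\epsilon_0r$. Starting from $\mathcal D_0=\{\mathbb R\}$, we choose successively finer finite partitions $\mathcal D_1,\dots,\mathcal D_J$ of $\mathbb R$ into intervals.

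Given $\mathcal D_{j-1}$, draw one of its cells according to $F$, and then two independent points from $F$ conditioned on that cell. The points differ almost surely, since $F$ is continuous. We can therefore choose $\mathcal D_j$ so that their cells $I,I'\in\mathcal D_j$ are separated with probability greater than $1-\tau/8$. For large $n$, the same holds with $F_n$ in place of $F$, because the masses of all cells converge.

Now pick $j$ uniformly from $\{1,\dots,J\}$ and draw $I,I'$ in this way, using $F_n$. Let $\varphi_I$ be the characteristic function of $F_n$ conditioned on $I$. If $I,I'$ are separated, set
$$G=\{\zeta:|\varphi_I(\zeta)|\ge\tau/2,\ |\varphi_I(\zeta)-\varphi_{I'}(\zeta)|\le\epsilon_0\},\qquad v=1/(Hr).$$
Otherwise, set $G=\emptyset$ and $v=1$.

If $|\varphi_n(\zeta)|\ge\tau$, then $\mathrm E|\varphi_I(\zeta)|\ge\tau$, so $|\varphi_I(\zeta)|\ge\tau/2$ with probability at least $\tau/2$. For $\varepsilon\sim F_n$, the martingale $M_j=\mathrm E[e^{i\zeta\varepsilon}\mid\mathcal D_j]$ is bounded by one. Hence
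$$\mathrm E|\varphi_I(\zeta)-\varphi_{I'}(\zeta)|^2=\frac2J\sum_{j=1}^J\mathrm E|M_j-M_{j-1}|^2\le\frac2J\le\frac{\tau\epsilon_0^2}8.$$
Thus $P(\zeta\in G)\ge\tau/2-\tau/8-\tau/8$, which is (5.1).

To check the gap, let $\zeta,\zeta+w\in G$ with $|w|r\le1$. If $x_I$ is the midpoint of $I$, then $|\varphi_I(\zeta+w)-e^{iwx_I}\varphi_I(\zeta)|\le\epsilon_0$, and likewise for $I'$. With the definition of $G$, this gives $|e^{iwr}-1|\,|\varphi_I(\zeta)|\le4\epsilon_0$. Therefore $|w|r\le16\epsilon_0/\tau<1/H$, as required.

(ii) *Blocks of scales.* Let $K=Lb$ with positive integers $L,b$. An interval of level $j$ is one of the form $[i\beta^{jb},(i+1)\beta^{jb})$, $i\in\mathbb Z$. Put
$$\Pi_j(\xi)=\prod_{jb\le k<(j+1)b}\psi_n(a_k\xi+c_k).$$
The functions $\log\psi_n$ have a common Lipschitz constant. So, on an interval of level $j$, $\Pi_j$ varies by at most a factor $C_0$ that does not depend on $n$, $j$ or $b$. For $I$ of level $j+1$, summing over its subintervals $I'$ of level $j$ and rescaling gives
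$$\sum_{I'\subset I}\sup_{I'}\Pi_j\le C_0\beta^{-jb}\int_I\Pi_j\le A_n(b):=\max\{2,C_0N_n(b)\}.$$

Call $j\in\{0,\dots,L-1\}$ *thin* for a Borel set $\Xi\subset[0,\beta^K)$ if each interval of level $j+1$ contains at most two intervals of level $j$ that meet $\Xi$. For thin $j$, the sum over those $I'$ that meet $\Xi$ is at most $2$. If $t$ levels are thin, summation from level $0$ upwards yields
$$\int_\Xi\prod_{j<L}\Pi_j\le2^tA_n(b)^{L-t}.\tag{5.2}$$
In particular, $N_n(Lb)\le A_n(b)^L$. Also $N_n(K+1)\le\beta N_n(K)$. It therefore suffices to prove that
$$s:=\liminf_{b\to\infty}b^{-1}\log_\beta A(b),\qquad A(b):=\limsup_{n\to\infty}A_n(b),$$
is zero. Note that $0\le s\le1$, since $2\le A_n(b)\le C\beta^b$.

(iii) *A fixed proportion of the levels is thin.* Fix $b$ and apply (i) with $H=\beta^{2b+1}$. The points $\xi\in[0,\beta^K)$ for which $|\varphi_n(a_k\xi+c_k)|\ge\tau$ holds for fewer than $K/2$ indices contribute at most $\beta^K\tau^{K/4}=1$ to the integral.

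For any other $\xi$, (5.1) provides a value of $(G,v)$ such that $a_k\xi+c_k\in G$ for at least $\tau K/8$ indices. At least $\tau L/8$ of these lie in one residue class modulo $b$. Such $\xi$ are thus covered by at most $C(b)2^L$ sets
$$\Xi=\{\xi\in[0,\beta^K):a_k\xi+c_k\in G\text{ for all }k\in T\},$$
where $T$ lies in one residue class and $|T|\ge\tau L/8$.

For $k\in T$, no two points of $\Xi$ are at a distance in $[v\beta^{k+1},v\beta^{k+1+2b}]$. Let $j(k)$ be the least integer $j$ with $\beta^{jb}\ge v\beta^{k+1}$. Two points of $\Xi$ in one interval of level $j(k)+1$ are closer than $v\beta^{k+1+2b}$, hence closer than $\beta^{j(k)b}$. So $j(k)$ is thin if it lies in $\{0,\dots,L-1\}$. Since $j(k+b)=j(k)+1$, at least $\tau L/8-C(b)$ levels are thin.

By (5.2), for $n\ge n_0(b)$ and all $L$,
$$N_n(Lb)\le1+C(b)\,4^LA_n(b)^{(1-\tau/8)L}.$$
Letting $n\to\infty$ and then $L\to\infty$ gives
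$$s\le b^{-1}\log_\beta4+(1-\tau/8)\,b^{-1}\log_\beta A(b).$$
As $\tau$ does not depend on $b$, we obtain $s\le(1-\tau/8)s$. Hence $s=0$. □

## 6. Proofs of the lemmas and main results

Fix $\rho\in(\lambda,1)$. If $\theta\ne0$, fix also an integer $\beta$ so large that
$$\text{for all }k,i\ge0\text{ there is }j\ge k\text{ with }2\beta^{-i-1}\le|\alpha_j|/s_k\le\beta^{-i}/2.\tag{6.1}$$
This is possible because the maxima in (2.1) tend to zero and their successive ratios are bounded below.

**Proof of Lemma 2.1.** (i) The law is nonlattice, so $\sup_{|\zeta|\ge1}|\varphi(\zeta)|<1$. By (6.1), at least $\log_\beta|\xi|-1$ of the numbers $|\alpha_j\xi|/s_k$, $j\ge k$, are at least one.

(ii) We use the following form of the Erdős–Kahane theorem; see Shmerkin (2014, Proposition 2.3) and Shmerkin and Solomyak (2016, Theorem D(i)). There is a set $E\subset\mathbb C$ of Hausdorff dimension zero with this property. If $\omega\notin E$ is in $(0,1)$ or is a nonreal point of the open unit disc, and the $B_j$ are i.i.d. Bernoulli$(1/3)$, then the Fourier transform of the law of $\sum_jB_j\omega^j$ is $O(|t|^{-\gamma})$ for some $\gamma>0$. Here $t$ is real in the first case and complex in the second.

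The squared modulus of this transform is $\prod_j[1-\frac49\{1-\cos\mathrm{Re}(t\omega^j)\}]$, and $1-\frac49v\ge e^{-2v}$ on $[0,2]$. Therefore
$$\sum_{j\ge0}\{1-\cos\mathrm{Re}(t\omega^j)\}\ge\gamma\log|t|-C.\tag{6.2}$$
After adding $-E$ to $E$, this also covers negative $\omega$.

Let $\mathcal N$ consist of the $\theta$ whose characteristic polynomial has a root in $E\cup\{0\}$, a multiple root, or two nonconjugate roots of equal modulus. Parametrizing by the roots shows that $\dim_H\mathcal N\le p-1$. For $\theta\notin\mathcal N$, partial fractions give $\alpha_j=\mathrm{Re}(A\omega^j)+O(\lambda_2^j)$, where $A\ne0$, $\omega\notin E$ and $0<\lambda_2<|\omega|=\lambda$. The constant $A$ is real if $\omega$ is, and $s_k=\lambda^k$.

For real $v$ with $|v|\ge1$, it follows that, uniformly in $k$,
$$\alpha_{k+j}v/s_k=\mathrm{Re}(t\omega^j)+O(|v|\lambda_2^j),\qquad|t|=|Av|.$$
Let $j_0=\lceil\log|v|/\log(1/\lambda_2)\rceil$. The errors with $j\ge j_0$ have a bounded sum, and $|t\omega^{j_0}|\ge c|v|^{1-\log\lambda/\log\lambda_2}$. Applying (6.2) to $t\omega^{j_0}$ gives
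$$\sum_{j\ge k}\{1-\cos(\alpha_jv/s_k)\}\ge c\log^+|v|-C,$$
which is trivial for $|v|<1$. Put $v=\xi(\varepsilon_0-\varepsilon_1)$ and take expectations to obtain (S). □

From now until the proof of Theorem 3.2, we assume (A1) and (A2) and fix an admissible sequence. The symbols $P_n,\mathrm E_n,\varphi_n,\alpha_{n,j},g_{n,u}$ refer to the model $(\theta_n,F_n)$, and $n$ is large. Cauchy's estimate on the circle of radius $1/\rho$ gives
$$|\alpha_{n,j}|\le C\rho^j,\qquad|\alpha_{n,j}-\alpha_j|\le C\eta_n\rho^j.$$

As in Bickel and Freedman (1981), we can couple all models by applying their quantile functions to one i.i.d. uniform sequence. By (4.1), the coupled vectors $W_{n,t}$ then converge to $W_t$ in $L^2$. Note also that $F_n\to F$ uniformly.

**Lemma 6.1.** *In case* (S), *there are $\kappa,\gamma>0$ with the following property. For every $C_1$, there is $C$ such that*
$$\int_{R\le|\xi|\le2R}\prod_{j\ge0}\psi_n^2(b_j\xi+c_j)\,d\xi\le CR^{-\gamma}$$
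*whenever $|c_j|\le C_1\rho^j$ and either*

(a) *$F_n=F$, $b_j=\alpha_{k+j}/s_k$ for some $k\ge0$, and $R\ge1$; or*

(b) *$|b_j-\alpha_j|\le C_1\eta_n\rho^j$, $1\le R\le n^{1/2+\kappa}$, and $n$ is large.*

**Proof.** We may assume that $R$ is large and $\kappa<1/10$. In case (b), $\eta_nR\le CR^{4\kappa}$. Since $|\varphi_n(\zeta)-\varphi(\zeta)|\le\eta_n|\zeta|$, we have, for $R\le|\xi|\le2R$,
$$\sum_j\Big||\varphi_n(b_j\xi+c_j)|^2-|\varphi(\alpha_j\xi)|^2\Big|\le\sum_j\min(1,C\rho^jR^{4\kappa})\le C+\frac{4\kappa\log R}{\log(1/\rho)}.$$
Let $c$ be the constant in (S), and choose $\kappa$ with $4\kappa/\log(1/\rho)\le c/2$ and $6\kappa\le c/32$. From (S) and $\psi_n\le\exp\{-(1-|\varphi_n|^2)/8\}$, we get
$$\prod_j\psi_n(b_j\xi+c_j)\le CR^{-c/16}.\tag{6.3}$$

Let $K$ be the largest integer with $\beta^K\le R^{1-5\kappa}$. Then $|b_j-\alpha_j|\le\beta^{-K}$. By (6.1), there are distinct indices $j(i)$, $0\le i<K$, with $\beta^{-i-1}\le|b_{j(i)}|\le\beta^{-i}$. Keep only these factors and cover the range of integration by $CR^{5\kappa}$ intervals of length $\beta^K$. Theorem 5.1 with $\epsilon=\kappa$ bounds the integral of $\prod_j\psi_n$ by $CR^{6\kappa}$. Together with (6.3), this proves the claim with $\gamma=c/32$.

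Case (a) follows in the same way with $\alpha_{k+j}/s_k$ in place of $\alpha_j$. Only the shifts $c_j$ perturb the sum, and (S) and (6.1) are uniform in $k$. □

Deleting one factor in Lemma 6.1 costs at most a factor $1/\tau$. Recall Esseen's inequality,
$$\sup_yP(|Y-y|\le r)\le Cr\int_{|\xi|\le1/r}|\mathrm Ee^{i\xi Y}|\,d\xi.$$
Apply it to $Y=\sum_jb_j\varepsilon_{-j}$, conditionally on one innovation. Uniformly in $j$, $y$ and $k$, we obtain
$$\mathrm E_n\big[(1+\varepsilon_{-j}^2)I(|Y-y|\le r)\big]\le Cr,\tag{6.4}$$
for all $r>0$ in case (a) and for $r\ge n^{-1/2-\kappa}$ in case (b).

**Lemma 6.2.** (i) *There is $r_n=o(n^{-1/2})$ such that $P_n(|X+\delta^\top Z-y|\le r)\le C(r+r_n)$ for all $y$, $r>0$ and $|\delta|\le\eta_n$.*

(ii) *Let $Z'$ be an independent copy of $Z$ and put*
$$\Delta_n(a,u)=\sqrt n\,\mathrm E_n\Big[I(Z\preceq x)\big\{I(X\le y)-I(X+n^{-1/2}a^\top(Z-Z')\le y)\big\}\Big].$$
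*There is a continuous $m$ satisfying* (3.1) *such that $\Delta_n(a,u)\to a^\top m(u)$, uniformly in $u\in\mathbb T$ and in $a$ from bounded sets.*

**Proof.** By compactness, the continuity and uniformity in (ii) follow once we show that $\Delta_n(a_n,u_n)\to a^\top m(u)$ whenever $a_n\to a$ and $u_n=(x_n,y_n)\to u=(x,y)$ in $\mathbb T$.

In case (Z), adding up increments in (4.2) gives $F_n(y+r)-F_n(y)\le C(r+\omega_nn^{-1/2})$. Conditioning on $Z$ proves (i). Given $Z$ and $Z'$, $\sqrt n$ times the mean of the term in braces is bounded by $C(1+|Z|+|Z'|)$. By (4.2) and the uniform continuity of $f$, it equals $a^\top(Z-Z')f(y)+o(1)$, uniformly for bounded $Z,Z'$, where $f(\pm\infty)=0$. Since $\mathrm EZ'=0$, (ii) holds with $m(x,y)=f(y)\mathrm E[ZI(Z\preceq x)]$.

In case (S), (i) follows from (6.4) with $r_n=n^{-1/2-\kappa}$. We prove (ii) in three steps.

*Step 1: A local limit theorem.* We use band-limited test functions, as in Breiman (1968, Chapter 10). Let $\Lambda_n$ be $\sqrt n$ times the $P_n$-law of $(Z,\sqrt n(X-y_n))$. Take a continuous probability density $K>0$ such that $\widehat K(w)=\int K(s)e^{-iws}ds$ has compact support; an average of two suitably shifted Fejér kernels will do. With $\Phi_n(v,\xi)=\mathrm E_ne^{iv^\top Z+i\xi X}$, Fourier inversion gives
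$$\int e^{iv^\top z+iws}K(s)\,\Lambda_n(dz,ds)=\frac1{2\pi}\int\widehat K(\xi/\sqrt n-w)\,e^{-i\xi y_n}\Phi_n(v,\xi)\,d\xi.$$
Here $\Phi_n(v,\xi)=\prod_j\varphi_n(\alpha_{n,j}\xi+c_j)$ with $|c_j|\le C|v|\rho^j$, and $\Phi_n$ converges pointwise to its analogue $\Phi$ for $(\theta,F)$. By Lemma 6.1, the right side tends to $\widehat K(-w)\phi_y(v)$, where
$$\phi_y(v)=\frac1{2\pi}\int e^{-i\xi y}\Phi(v,\xi)\,d\xi$$
is continuous in $v$. For $y=\pm\infty$, the limit is zero by the Riemann–Lebesgue lemma, and we set $\phi_y=0$.

By Lévy's continuity theorem, $\phi_y$ is the Fourier transform of a finite measure $\nu_y$, and $K\Lambda_n\to\nu_y\otimes K(s)ds$ weakly. Thus
$$\Lambda_n\to\nu_y\otimes ds\quad\text{vaguely}.\tag{6.5}$$
Fourier inversion in $\xi$ shows that $\nu_y(dz)\,dy$ is the law of $(Z,X)$. Since $|Z|^2\le C\sum_j\rho^j\varepsilon_{-j}^2$, (6.4) yields
$$\int_{|s|\le r}(1+|z|^2)\,d\Lambda_n\le Cr\qquad(r\ge1).\tag{6.6}$$
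Hence $\int(1+|z|^2)\,d\nu_y\le C$, and $m(x,y)=\int_{z\preceq x}z\,\nu_y(dz)$ satisfies (3.1).

*Step 2: The marginals of $\nu_y$ have no atoms.* This step concerns only the model $(\theta,F)$. Fix $i\le p$, real $x_i$ and $y$, and $k>p$. Write $X=A+T$ and $X_{-i}=A_i+T_i$, where $T$ and $T_i$ collect the terms with $\varepsilon_{-j}$, $j\ge k$. Put
$$V=1+s_k^{-1}\sum_{j\ge k}(|\alpha_j|+|\alpha_{j-i}|)|\varepsilon_{-j}|.$$
By (2.1), the weights in $V$ have a bounded sum. The Cauchy–Schwarz inequality and (6.4) in case (a) give
$$\sup_w\mathrm E[V^2I(|T-w|\le r)]\le Cr/s_k.\tag{6.7}$$

Let $Q(t)=\sup_wP(|\varepsilon-w|\le t)$. The innovation $\varepsilon_0$ enters $A$ with coefficient one and does not enter $A_i$. Moreover, $T_i$ is independent of $A_i$, and $P(|T_i|\le Cs_k)\ge1/2$. So, for $t\ge s_k$,
$$P(|A-y|\le t,\ |A_i-x_i|\le t)\le2Q(t)P(|X_{-i}-x_i|\le t+Cs_k)\le CtQ(t).\tag{6.8}$$

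If $|X-y|\le r\le s_k$ and $|X_{-i}-x_i|\le s_k$, then $|A-y|$ and $|A_i-x_i|$ are at most $s_kV$. Split according to $2^j\le V<2^{j+1}$, condition on $(A,A_i)$, and use (6.7) and (6.8). This gives
$$P(|X-y|\le r,\ |X_{-i}-x_i|\le s_k)\le Cr\sum_{j\ge0}2^{-j}Q(2^{j+1}s_k).$$
Divide by $2r$ and let $r\to0$. As $y\mapsto\nu_y$ is weakly continuous, we get $\nu_y(z_i=x_i)\le C\sum_j2^{-j}Q(2^{j+1}s_k)$. The right side tends to zero as $k\to\infty$, because $F$ is continuous.

*Step 3: Conclusion.* We have
$$\Delta_n(a_n,u_n)=\iint I(z\preceq x_n)\big\{I(s\le0)-I(s\le-a_n^\top(z-z'))\big\}\,\Lambda_n(dz,ds)\,P_n^Z(dz').$$
The integrand vanishes unless $|s|\le C(|z|+|z'|)$. By (6.6), the region $2^j\le|z|+|z'|<2^{j+1}$ contributes at most $C2^{-j}$. We may therefore restrict the integral to a compact set by a continuous cut-off. By Step 2, the integrand converges continuously outside a null set of $\nu_y\otimes ds\otimes P^Z$. By (6.5), the limit is
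$$\iint I(z\preceq x)\,a^\top(z-z')\,\nu_y(dz)P^Z(dz')=a^\top m(u).\qquad\square$$

Let $\mu_n$ be the $P_n$-law of $W$, let $\widehat\mu_n$ be the empirical measure of $W_1,\dots,W_n$, and put $\mathbb G_n=\sqrt n(\widehat\mu_n-\mu_n)$. A superscript $2$ denotes the product of a measure with itself. Let $M=\lceil\log^2n\rceil$.

**Lemma 6.3.** *Let $g(w)$ and $k(w,w')$ be bounded by $C$ and Lipschitz with constant $Cn^2$. For every integer $q\ge1$,*
$$\|\mathbb G_ng\|_{L^{2q}}\le C_qM(\mu_n|g|+n^{-1})^{1/2},\qquad\|\mathbb G_n^2k\|_{L^{2q}}\le C_qM^2.$$
*This does not require* (A2).

**Proof.** Delete from $W_t$ all innovations before time $t-M$. This changes $W_t$ by $O(\rho^M)$ in $L^1$. It therefore changes every quantity in the statement by less than any power of $1/n$. So we may assume that $(W_t)$ is $M$-dependent.

Expand the $2q$th power of $\sum_t\{g(W_t)-\mu_ng\}$, and split the indices of each term into clusters at gaps larger than $M$. A term has mean zero if some cluster consists of a single index. A term with $j\le q$ clusters has mean at most $C_q(\mu_n|g|)^j$ in absolute value, and there are at most $C_qn^jM^{2q}$ such terms. This proves the first bound.

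Next, $\mathbb G_n^2k=n^{-1}\sum_{s,t}k^\circ(W_s,W_t)$, where $k^\circ$ is bounded and centered in each argument. The terms of the $2q$th power have $4q$ indices, and again have mean zero if some cluster is a singleton. At most $C_qn^{2q}M^{4q}$ terms remain. □

Give $\mathbb T$ the metric $d(u,u')=\max_j|\arctan u_j-\arctan u_j'|$. For $w=(z,e)$, $w'=(z',e')$ and $|\delta|\le\eta_n$, define
$$V^{(1)}_\delta=(z,\ \theta_n^\top z+e+\delta^\top z),\qquad V^{(2)}_\delta=(z,\ \theta_n^\top z+e'+\delta^\top(z-z')),$$
and $k^{(i)}_{u,\delta}=I(V^{(i)}_\delta\preceq u)$. For a kernel $k$, put
$$\bar k(w)=\int\{k(w,w')+k(w',w)\}\,\mu_n(dw'),\qquad L_nk=\mathbb G_n\bar k,$$
$$T_nk=\sqrt n(\widehat\mu_n^2-\mu_n^2)k=L_nk+n^{-1/2}\mathbb G_n^2k.$$

**Lemma 6.4.** *For $i=1,2$, with suprema over $u,u'\in\mathbb T$ and $|\delta|,|\delta'|\le\eta_n$,*
$$\sup\big|(T_n-L_n)k^{(i)}_{u,\delta}\big|=o_P(1),\qquad\sup_{d(u,u')\le n^{-1/2}}\big|L_n(k^{(i)}_{u,\delta}-k^{(i)}_{u',\delta'})\big|=o_P(1).$$

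**Proof.** Drop $i$ from the notation. Let $H_{u,\delta}=\max_j(\arctan V_{\delta,j}-\arctan u_j)$, so that $k_{u,\delta}=I(H_{u,\delta}\le0)$. With $B=1+|z|+|z'|$,
$$|H_{u,\delta}-H_{u',\delta'}|\le\max\{d(u,u'),|\delta-\delta'|\}\,B.\tag{6.9}$$
Use Lemma 6.2(i) where $|V_{\delta,j}|\le t^{-1/4}$, and Chebyshev's inequality elsewhere. This gives
$$\mu_n^2(|H_{u,\delta}|\le t)\le C(\sqrt t+r_n),\qquad t>0.\tag{6.10}$$

Choose an $n^{-2}$-net for $(u,\delta)$, of size polynomial in $n$. Let $\ell$ equal one on $(-\infty,0]$, vanish on $[1,\infty)$ and be linear in between. For $k=k_{u,\delta}$, let $\widetilde H$ be the function $H$ at a nearest net point, and put $k^\pm=\ell(n^2\widetilde H\mp2B)$. These kernels are Lipschitz with constant $Cn^2$. By (6.9) and (6.10), $k^-\le k\le k^+$ and
$$\mu_n^2(k^+-k^-)\le\mu_n^2(B>n^{1/2})+\mu_n^2(|\widetilde H|\le3n^{-3/2})=o(n^{-1/2}).\tag{6.11}$$
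Hence $T_nk^--o(1)\le T_nk\le T_nk^++o(1)$ uniformly, and the same holds for $L_n$. If $d(u,u')\le n^{-1/2}$, then also
$$\mu_n^2|k_{u,\delta}-k_{u',\delta'}|\le\mu_n^2(B>n^{1/8})+\mu_n^2(|H_{u,\delta}|\le2\eta_nn^{1/8})\le Cn^{-1/8}.$$

There are polynomially many kernels $k^\pm$. By Lemma 6.3 with large $q$, the maximum of $n^{-1/2}|\mathbb G_n^2k^\pm|$ is $o_P(1)$. So is the maximum of $|L_n(k_1-k_2)|$ over pairs of these kernels with $\mu_n^2|k_1-k_2|\le Cn^{-1/8}$. Both assertions follow. □

**Proof of Theorem 3.1 and Proposition 4.1.** Theorem 3.1(i) is contained in Lemma 6.2.

(i) *Expansion.* With $\widehat\delta=\widehat\theta-\theta_n$, we have the identities
$$U_n(u)=\sqrt n\,\widehat\mu_n^2\big(k^{(1)}_{u,0}-k^{(2)}_{u,\widehat\delta}\big)=T_n\big(k^{(1)}_{u,0}-k^{(2)}_{u,\widehat\delta}\big)+\Delta_n(\sqrt n\,\widehat\delta,u)\tag{6.12}$$
and $\bar k^{(1)}_{u,0}-\bar k^{(2)}_{u,0}=g_{n,u}$. If $\sqrt n\,\widehat\delta=O_P(1)$, Lemmas 6.2 and 6.4 give, uniformly in $u$,
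$$U_n(u)=\mathbb G_ng_{n,u}+\sqrt n\,\widehat\delta^\top m(u)+o_P(1).$$
For the constant sequence, this is (3.2).

(ii) *Asymptotic equicontinuity.* Since $\int g_{n,u}(z,e)F_n(de)=0$, the $g_{n,u}(W_t)$ are martingale differences. For $k=k^{(i)}_{u,0}$ and $k'=k^{(i)}_{u',0}$, put $\chi_i=\max(k^+,k'^+)-\min(k^-,k'^-)$, and let $g=\bar\chi_1+\bar\chi_2$. Then $|g_{n,u}-g_{n,u'}|\le g\le4$. By (6.10) and (6.11), $\mu_ng\le C\{d(u,u')^{1/2}+n^{-1/2}\}$. Burkholder's inequality and Lemma 6.3 yield
$$\|\mathbb G_n(g_{n,u}-g_{n,u'})\|_{L^{2q}}^2\le C_q\|\widehat\mu_ng\|_{L^q}\le C_q(\mu_ng+Mn^{-1/2})\le C_q\{d(u,u')\vee n^{-1/2}\}^{1/2}.$$

Chain along grids of $d$-mesh $2^{-j}$, starting from $j=j_0$ and stopping when $2^{-j}\le n^{-1/2}$. Level $j$ has $O(2^{j(p+1)})$ links. The sum of the largest increments at the successive levels therefore has $L^{2q}$ norm at most
$$C_q\sum_{j\ge j_0}2^{j(p+1)/(2q)-j/4}.$$
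For $q>2(p+1)$, this tends to zero as $j_0\to\infty$. Lemma 6.4 controls the oscillation below the finest grid. Thus $\mathbb G_ng_{n,u}$ is asymptotically $d$-equicontinuous.

(iii) *Finite-dimensional distributions.* For the constant sequence, apply the central limit theorem for stationary ergodic square-integrable martingale differences (Billingsley 1961) to $(g_u,l)(W_t)$. This completes the proof of Theorem 3.1.

For a general admissible sequence, use the coupling. We have $g_{n,u}(W_{n,0})\to g_u(W_0)$ in $L^2$, because $F_n\to F$ uniformly and $X$ has no atoms. Likewise, $Z_{n,0}\varepsilon_{n,0}\to Z\varepsilon$ in $L^2$, by independence of the two factors. In both cases, the differences between the $n$th model and the limit model are stationary martingale differences for a common filtration. Their normalized sums therefore tend to zero in $L^2$.

The difference of the sample second moment matrices tends to zero in $L^1$. So the least-squares estimator satisfies $\sqrt n\,\widehat\delta=n^{-1/2}\sum_tl(W_t)+o_P(1)$, and the Yule–Walker estimator differs from it by $O_P(n^{-1})$. The finite-dimensional limits are thus those of the constant sequence. □

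**Proof of Lemma 4.1.** Let $\mathbb F_n$ be the empirical distribution function of the true innovations. Since $F(y)\{1-F(y)\}\le C/(1+y^2)$,
$$\mathrm E\int|\mathbb F_n-F|\,dy\le\int\min\big\{\sqrt{F(1-F)/n},\ 2F(1-F)\big\}\,dy\le Cn^{-1/2}\log n.$$
The root mean square difference between the centered residuals and the innovations is $O_P(n^{-1/2})$. So (4.1) holds in probability.

In case (Z), $\widetilde F(y)=\widehat\mu_n^2k^{(1)}_{(\infty,y),-\widehat\theta}$. Lemma 6.4 for the constant sequence shows that, uniformly in $y$ and $0\le s\le1$,
$$\begin{aligned}\sqrt n\{\widetilde F(y+s/\sqrt n)-\widetilde F(y)\}&=\sqrt n\int\{F(y+s/\sqrt n+\widehat\theta^\top z)-F(y+\widehat\theta^\top z)\}P^Z(dz)+o_P(1)\\&=sf(y)+o_P(1).\end{aligned}$$
Centering shifts $\widetilde F$ by $o_P(1)$, so (4.2) holds in probability. Define $\Omega_n$ by the inequality in (4.1) and by bounding the remaining errors by a sequence that tends to zero slowly enough. □

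**Proof of Theorems 4.1 and 4.2.** The convergence of $U_n^*$ follows from Lemma 4.1 and Proposition 4.1.

The log-likelihood ratio of $Q_n$ to the null law is $n^{-1/2}\sum_th(W_t)-v/2+o_P(1)$, where $v=\mathrm Eh^2(W)$. Jointly with $U_n$, its first term converges to a Gaussian variable $N_h$ with $\mathrm{cov}(U(u),N_h)=D(u)$. So $Q_n$ is contiguous to the null law, and Le Cam's third lemma gives the limit $U+D$.

Put $h_0(e)=\mathrm Eh(Z,e)$ and $b=\mathrm E[l(W)h(W)]$. The definition of $g_u$ gives
$$D(u)=\mathrm E\big[I((Z,X)\preceq u)\{h(W)-h_0(\varepsilon)\}\big]+b^\top m(u).\tag{6.13}$$
Suppose that $D\equiv0$. Integrate (6.13) over intervals in $y$, use (3.1) and let $x$ vary. For $P^Z$-almost every $z$, we obtain the identity of measures
$$\Big(\int_{(-\infty,e]}\{h(z,\cdot)-h_0\}\,dF\Big)de=-b^\top z\,F(de).$$
If $b=0$, then $h=h_0$ almost surely. If $b\ne0$, then $b^\top Z\ne0$ with positive probability. It follows that $F$ has an absolutely continuous density $f$ and $(h-h_0)f=-b^\top z\,\dot f$. In both cases, $h$ is tangent.

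The bounded $h$ with $\mathrm E[h\mid Z]=\mathrm E[h\mid\varepsilon]=0$ form an infinite-dimensional subspace of $L^2$. It contains some $h\ne0$ with $b=0$, and then $D\not\equiv0$ by (6.13). Hence $U$ is not identically zero.

On $(0,\infty)$, the distribution function of $\|U\|$ is therefore less than one. It is also positive and log-concave (Borell 1974), so it is continuous and strictly increasing there, and it vanishes at zero. Thus $t_n^*$ converges in probability to the $(1-\alpha)$-quantile $t$ of $\|U\|$, which proves Theorem 4.1. By contiguity, the same convergence holds under $Q_n$.

Finally, let $D\not\equiv0$. The process $U^\perp=U-N_hD/v$ is independent of $N_h$. By Anderson's inequality, $J(s)=P(\|U^\perp+sD\|\le t)$ is even and nonincreasing in $|s|$. It tends to zero at infinity, and $\mathrm EJ(N_h/v)=1-\alpha>0$. So $J$ is a nontrivial mixture of indicators of bounded symmetric intervals. Shifting a centered normal law strictly lowers the mass of each such interval of positive length. Therefore
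$$\liminf_nQ_n(S_n>t_n^*)\ge P(\|U+D\|>t)=1-\mathrm EJ(N_h/v+1)>\alpha.\qquad\square$$

**Proof of Theorem 3.2.** We use the constant sequence and no longer assume (A2). For smooth $\phi$ with compact support in $\mathbb R^{p+1}$, put $\Psi(v)=\int I(v\preceq u)\phi(u)\,du$. By the first identity in (6.12),
$$\int\phi\,U_n\,du=\sqrt n\,\widehat\mu_n^2\big[\Psi(V_0^{(1)})-\Psi(V^{(2)}_{\widehat\delta})\big].$$
Expand to first order in $\widehat\delta$; the remainder is $O_P(n^{-1/2})$. Apply Lemma 6.3 to the term of order zero. In the linear term, use that $\widehat\mu_n$ converges almost surely, weakly and with second moments, by the ergodic theorem. We obtain
$$\int\phi\,U_n\,du=\mathbb G_n\Big(\int\phi(u)g_u\,du+l^\top\mathfrak m(\phi)\Big)+o_P(1),\qquad\mathfrak m(\phi)=\int\mathrm E[ZI(Z\preceq x)\phi(x,X)]\,dx.$$

Along a subsequence, $(U_n,\sqrt n\,\widehat\delta)$ converges to some $(U,N)$ with $U\in C(\mathbb T)$. By the last display and path continuity, this pair is Gaussian. So $\Gamma(u)=\mathrm E[NU(u)]$ is continuous on $\mathbb T$. Comparing covariances shows that $\mathfrak m$ has the bounded density
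$$m(u)=\Sigma^{-1}\{\Gamma(u)-\mathrm E[l(W)g_u(W)]\}.$$
By right-continuity in $x$, $|\mathrm E[ZI(Z\preceq x,X\in I)]|\le C|I|$ for all $x$ and all intervals $I$. Taking $x=(0,\infty,\dots,\infty)$ and $x=(\infty,\dots,\infty)$ gives
$$\mathrm E\big[|X_{-1}|\,I(X\in I)\big]\le C|I|.\tag{6.14}$$

The variable $X$ has no atoms. For $\theta=0$, this follows from (6.14). For $\theta\ne0$, it follows from Lévy's theorem that a convergent series of independent variables is atomless if the product of their largest point masses is zero. Each of the four terms of $g_u$ is, up to sign, monotone in $u$ with mean $P((Z,X)\preceq u)$. Hence $u\mapsto g_u$ is continuous in $L^2$. So $m$ is continuous and (3.1) holds.

(i) For $\theta=0$, (3.1) reads $\mathrm E[ZI(Z\preceq x)]F(dy)=m(x,y)\,dy$. The first factor is nonzero for some $x$.

(ii) By (i), we may assume that $\theta\ne0$. Suppose that $F$ has an atom at $a$. For $0\le x<x'$ and $I=a+\theta(x,x']$,
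$$P(\varepsilon=a)\,\mathrm E[ZI(x<Z\le x')]\le\int_I\{m(x',y)-m(x,y)\}\,dy=o(x'-x),$$
uniformly as $x'-x\to0$. Summing over fine partitions of bounded intervals gives $\mathrm EZ^+=0$, a contradiction.

(iii) Take a centered two-point law with $q=P(\varepsilon=1)>\rho$, and put $a=\sum_j\alpha_j\ne0$. With probability at least $q^{k+1}$, both $X$ and $X_{-1}$ are within $C\rho^k$ of $a$. For large $k$, this contradicts (6.14).

(iv) The example adapts the argument of Erdős (1939); see Watanabe (2000) for related singular laws. Let $\varepsilon=\sum_{j\ge1}\pm3^{-n_j}$ with independent fair signs, $n_1=0$ and $n_j=2^{2^j}$ for $j\ge2$. Its law is continuous, centered and boundedly supported. For $\theta=1/3$, the characteristic function of $X$ is
$$\Phi_X(\xi)=\prod_{j\ge1}\prod_{k\ge0}\cos(3^{-n_j-k}\xi).$$
At $\xi_N=2\pi3^N$, each $j$ with $n_j\le N$ contributes the same nonzero factor $\prod_{k\ge1}\cos(2\pi3^{-k})$. The remaining $j$ together contribute at least $\prod_{k\ge1}|\cos(2\pi3^{-k})|^k>0$ in absolute value. Thus $|\Phi_X(\xi_N)|\ge(\log N)^{-C}$ for large $N$.

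For $N\ge1$, the factor with $j=1$, $k=0$ shows that $\Phi_X(\xi_N/3+\pi/2)=0$. Consequently,
$$\mathrm E\big[(1-e^{i\pi X_{-1}/2})e^{i\xi_NX}\big]=\Phi_X(\xi_N).$$
If (6.14) held, the complex measure $\mathrm E[(1-e^{i\pi X_{-1}/2})I(X\in dy)]$ would have a bounded density with compact support. Bessel's inequality for its periodization would give $\sum_N|\Phi_X(\xi_N)|^2<\infty$, a contradiction. □
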